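# On Existence of M-stationary Equilibria and the Sharpest Stationarity Concepts in Nonsmooth Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider games with locally Lipschitz semialgebraic costs on convex bodies, which include multi-leader-follower games with a Lipschitz semialgebraic response of the follower. We determine which stationarity concepts guarantee the existence of a stationary equilibrium. The concepts compared are imposed on each player separately, have a closed graph, refine Clarke's condition and respect polynomial perturbations. The minimal ones that guarantee existence form an infinite family indexed by the prime numbers. Each of them is a subdifferential with a sum rule, lying between the limiting and the Clarke subdifferential. For a fixed game we characterize when M-stationary equilibria exist after every addition of smooth cost terms and smooth players. For piecewise smooth costs this happens exactly when the partial regular and Clarke subdifferentials agree in the interior of the strategy set.

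**Keywords** Equilibrium problems with equilibrium constraints · M-stationarity · C-stationarity · Existence of equilibria · Semialgebraic functions

**Mathematics Subject Classifications (2020)** 49J52 · 90C33 · 91A10 · 91A65 · 55M20

## 1 Introduction

In [5], Červinka, Outrata and Pištěk examine how the M-stationary points of a mathematical program with complementarity constraints (MPCC) depend on a parameter. Their motivation is a multi-leader-follower game, in which the parameter consists of the decisions of the rival leaders. They turn to the stability of a single leader's problem because an equilibrium of the whole game cannot be expected. Indeed, Nash equilibria are absent already in very simple games of this type [15].

One may therefore ask for a *stationary equilibrium*, i.e., a point at which every player satisfies a first-order necessary condition. For the Clarke subdifferential, existence follows from Kakutani's theorem. This was used for multi-leader-follower games in [14]; see also [4] for C-stationary points and [11] for a recent approach through penalized games. In the related problem of equilibria on nonconvex sets, a normal cone smaller than Clarke's is used in [7]. We know of no result that determines how far such existence theorems can be sharpened, or when they hold for M-stationarity.

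We answer both questions for locally Lipschitz semialgebraic costs on convex bodies. Generic points of the graph of the Clarke subdifferential carry an integer multiplicity. For a prime $p$ we keep the points whose multiplicity is not divisible by $p$ and take the closure. The resulting subdifferential $\partial^{[p]}$ contains the limiting one and obeys a sum rule (Theorem 1). Our main results are as follows.

- For every $p$, every game has a $\partial^{[p]}$-stationary equilibrium. Conversely, consider a concept which is imposed on each player separately, has a closed graph, refines Clarke's condition and respects polynomial perturbations. If it guarantees existence, then it contains some $\partial^{[p]}$. Different primes give incomparable concepts (Theorem 3).
- An analogous equivalence holds for each individual game, when existence is required after every addition of smooth cost terms and smooth players (Theorem 2).
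- For piecewise smooth costs, the limiting subdifferential has this property exactly when the partial regular and Clarke subdifferentials agree in the interior of the strategy set (Theorem 4). Without piecewise smoothness it can also have the property for reasons of parity (Example 2).
- Suppose the follower solves a complementarity problem with a P-matrix Jacobian. Then $\partial^{[p]}$-stationarity implies C-stationarity and can be strictly sharper. However, no closed sign condition on the biactive multipliers between M- and C-stationarity, other than the latter, guarantees existence (Theorem 5).

Several ingredients are known. The use of the Vietoris–Begle theorem in fixed point theory goes back to [9], and essentiality modulo a prime appears in Mertens' refinement of Nash equilibria [13]. Integral cycles on subdifferential graphs were studied by Fu [10], and a different, homologically defined subdifferential by Vichery [19]. The dimension bound for subdifferential graphs comes from [3, 8]. The device of letting one player copy another is that of imitation games [12].

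Section 2 formulates the problem and Section 3 provides the topological tools. In Section 4 we construct $\partial^{[p]}$. Section 5 contains the existence theorems and their converses, which are applied to M- and C-stationarity in Section 6.

We use the following notation. $\mathbb B$ is the closed unit ball. A *convex body* is a compact convex set with nonempty interior, and a *polytope* is a polyhedral convex body. For a closed convex set $X$, $N_X$ is the normal cone and $\operatorname{Proj}_X$ the metric projection. The Brouwer degree of $h$ on $\operatorname{int}P$ with respect to $0$ is written $\deg(h,P)$. Homology has integer coefficients unless stated otherwise. Standard facts on dimension, stratification and triangulation of semialgebraic sets can be found in [2].

Let $\theta$ be a locally Lipschitz function of $x=(\xi,w)\in\mathbb R^n$, where $\xi$ is the decision variable and $w$ a possibly absent parameter. By $\widehat\partial_\xi\theta(x)$ we denote the regular (Fréchet) subdifferential of $\theta(\cdot,w)$ at $\xi$. Put

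$$\partial^M_\xi\theta(x):=\operatorname*{Lim\,sup}_{x'\to x}\widehat\partial_\xi\theta(x'),\qquad 
\bar\partial_\xi\theta(x):=\operatorname{conv}\operatorname*{Lim\,sup}_{x'\to x}\{\nabla_\xi\theta(x')\}.$$

The first set is the partial limiting subdifferential, closed also with respect to the parameter. The second is the projection of the Clarke subdifferential onto the $\xi$-space. In its definition $x'$ runs through the points of differentiability, and any null set may be excluded [6, Theorem 2.5.1]. One has $\widehat\partial_\xi\theta\subset\partial^M_\xi\theta\subset\bar\partial_\xi\theta$, cf. [6, Proposition 2.3.16].

## 2 Problem Statement and Preliminaries

In a *game*, player $i\in\{1,\dots,N\}$ chooses $x_i$ from a convex body $X_i\subset\mathbb R^{n_i}$ to minimize a locally Lipschitz semialgebraic cost $\theta_i:\mathbb R^n\to\mathbb R$. Here $n=\sum n_i$ and $X=\prod X_i$. We write $\partial_i$ instead of $\partial_{x_i}$. Given multifunctions $T_i:X\rightrightarrows\mathbb R^{n_i}$, a *$T$-equilibrium* is a point $x\in X$ with

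$$0\in T_i(x)+N_{X_i}(x_i),\qquad i=1,\dots,N.$$

A single player always has a minimizer. Obstacles to existence arise only when other players react, and so we allow a given game to be embedded in a larger one.

**Definition 1** A *smooth extension* of a game adds finitely many players with strategies $u_l$ in convex bodies $U_l$ and $C^1$ costs $c_l(x,u)$. It also replaces each $\theta_i(x)$ by $\theta_i(x)+g_i(x,u)$ with $g_i$ of class $C^1$. A *$T$-equilibrium of the extension* is a pair $(x,u)\in X\times\prod U_l$ such that, for all $i$ and $l$,

$$0\in T_i(x)+\nabla_{x_i}g_i(x,u)+N_{X_i}(x_i),\qquad 0\in\nabla_{u_l}c_l(x,u)+N_{U_l}(u_l).\tag{1}$$

**Definition 2** A *stationarity rule* $\partial^*$ assigns a multifunction $\partial^*_\xi\theta$ to every locally Lipschitz semialgebraic function $\theta(\xi,w)$, regardless of the order of the parameters, in such a way that

- (R1) $\partial_\xi^*\theta$ has a closed graph and $\partial^*_\xi\theta\subset\bar\partial_\xi\theta$;
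- (R2) if $\theta'(\xi,w,u)=\theta(\xi,w)+g(\xi,w,u)$ with a polynomial $g$, then $\partial^*_\xi\theta'(\xi,w,u)=\partial^*_\xi\theta(\xi,w)+\nabla_\xi g(\xi,w,u)$.

The rule *guarantees existence* if every game has a $T$-equilibrium for $T_i=\partial^*_i\theta_i$.

Both $\partial^M$ and $\bar\partial$ are stationarity rules.

Our principal application is the equilibrium problem with complementarity constraints (EPCC) in which leader $i$ solves

$$\begin{aligned}&\text{minimize } f_i(x,y)\ \text{ with respect to }(x_i,y)\\ &\text{subject to } 0\in F(x,y)+N_{\mathbb R^m_+}(y),\quad x_i\in X_i.\end{aligned}\tag{2}$$

For (2) we always make the following assumption.

**(A)** The maps $f_i$ and $F$ are $C^1$ and semialgebraic. For each $x\in\mathbb R^n$ the complementarity problem has a unique solution $s(x)$, the map $s$ is continuous, and $\nabla_yF(x,s(x))$ is a P-matrix, i.e., its principal minors are positive.

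By the implicit function theorem, $s$ is then *piecewise smooth*: locally it is a continuous selection of finitely many semialgebraic $C^1$ maps. Thus (2) is a game with costs $\theta_i(x)=f_i(x,s(x))$.

With the signs used in [5], M- and C-stationarity (cf. also [17]) correspond to the sets

$$\Theta_M=\mathbb R^2_-\cup\{(a,b)\mid ab=0\},\qquad \Theta_C=\{(a,b)\mid ab\ge0\}.$$

Let $\Theta$ be a closed set with $\Theta_M\subset\Theta\subset\Theta_C$. Define $T_i^\Theta(x)$ as the set of vectors $\nabla_{x_i}f_i+(\nabla_{x_i}F)^\top\nu$ such that

$$\mu=-\nabla_yf_i-(\nabla_yF)^\top\nu,\qquad y_j\mu_j=0,\quad F_j\nu_j=0\quad(j=1,\dots,m)\tag{3}$$

and $(\nu_j,\mu_j)\in\Theta$ for all $j$. All data are evaluated at $(x,s(x))$. The $T^\Theta$-equilibria are called *$\Theta$-stationary equilibria* of (2).

*Example 1* Let $F(x,y)=y-x$, so that $s(x)=\max\{x,0\}$. Three leaders choose $x\in[-1,1]$, $u\in[-2,2]$ and $u'\in[-2,2]$, with the respective objectives

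$$x-2y-ux,\qquad \tfrac12\big(u-u'+h(x,u')\big)^2,\qquad \tfrac12(u'-u)^2,$$

where $h(x,u)=x-u(1-x^2)$. The last two leaders are stationary exactly when $u'=u$ and $0\in h(x,u)+N_{[-2,2]}(u)$.

If $|x|<1$, M-stationarity of the first leader means $x\le0,\ u=1$ or $x\ge0,\ u=-1$. In both cases $h(x,u)\neq0$. If $x=1$, the first leader needs $u\ge-1$ and the others need $u=-2$. The case $x=-1$ is symmetric. Hence no M-stationary equilibrium exists, whereas the origin is a C-stationary one.

## 3 Multiplicities of Thin Multifunctions

**Definition 3** Let $P\subset\mathbb R^n$ be a polytope. A multifunction $K:P\rightrightarrows\mathbb R^d$ is *thin* if its values are nonempty and convex and its graph is a compact semialgebraic set of dimension at most $n$.

For a thin $K$ put $G=\operatorname{Gph}K$, let $\pi:G\to P$ be the projection, and write $G_A=\pi^{-1}(A)$. We need two classical results.

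**(V)** For compact semialgebraic sets $A'\subset A\subset P$, the map $\pi:(G_A,G_{A'})\to(A,A')$ induces isomorphisms in cohomology and homology.

Since the fibers are compact and convex, the statement on cohomology follows from the Vietoris–Begle theorem [18, Theorem 6.9.15] and the five lemma. It passes to homology because all spaces involved have finite triangulations.

**(H)** (Hopf's extension theorem [18, Section 8.1]) Let $n\ge2$, let $W$ be a finite simplicial complex of dimension at most $n$, and let $A$ be a subcomplex. A continuous map $f:A\to\mathbb R^n\setminus\{0\}$ extends to $W$ without zeros if and only if $\delta f^*\omega=0$ in $H^n(W,A)$. Here $\omega$ generates $H^{n-1}(\mathbb R^n\setminus\{0\})$ and $\delta$ is the connecting homomorphism.

By (V), there is a unique class $[G]\in H_n(G,G_{\partial P})$ which $\pi$ maps to the orientation class of $(P,\partial P)$. We call $q\in G_{\operatorname{int}P}$ a *manifold point* if it has a neighborhood in $G$ homeomorphic to $\mathbb R^n$. At such a point $H_n(G,G\setminus\{q\})\cong\mathbb Z$.

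**Definition 4** The *multiplicity* $\operatorname{mult}(q)$ of a manifold point $q$ is the absolute value of the image of $[G]$ in $H_n(G,G\setminus\{q\})$. For a prime $p$, the multifunction $K^{[p]}:\operatorname{int}P\rightrightarrows\mathbb R^d$ has as its graph the closure in $G_{\operatorname{int}P}$ of the set of manifold points $q$ with $p\nmid\operatorname{mult}(q)$.

The multiplicity is locally constant on the set of manifold points. Fix a semialgebraic triangulation of $(G,G_{\partial P})$. Since there are no $(n+1)$-simplices, $[G]$ is represented by a unique relative cycle

$$z=\sum_\Delta z_\Delta\,\Delta,\tag{4}$$

where $\Delta$ runs through the oriented $n$-simplices not contained in $G_{\partial P}$. The interior points of $\Delta$ have multiplicity $|z_\Delta|$, and such points are dense among the manifold points. Hence, over $\operatorname{int}P$, the graph of $K^{[p]}$ is the union of the closed simplices with $p\nmid z_\Delta$.

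**Lemma 1** *Let $K$ be thin on $P$.*

1. *Restriction to a polytope $P'\subset P$ changes neither the multiplicities nor $K^{[p]}$ over $\operatorname{int}P'$.*
2. *If $K'\supset K$ is thin on $P$, then $K'^{[p]}=K^{[p]}$.*
3. *Let $U$ be a polytope and $\widetilde K(x,u)=K(x)$ on $P\times U$. For a manifold point $q$ and $u\in\operatorname{int}U$, the point $(q,u)$ has multiplicity $\operatorname{mult}(q)$. Moreover, $\widetilde K^{[p]}(x,u)=K^{[p]}(x)$.*
4. *If $a:P\to\mathbb R^d$ is continuous and semialgebraic, then $(a\pm K)^{[p]}=a\pm K^{[p]}$.*

*Proof* 1. By (V), the classes $[G]$ and $[G_{P'}]$ have the same image in $H_n(G,G_{P\setminus\operatorname{int}P'})$. The maps to the local homology at points over $\operatorname{int}P'$ factor through this group.

2. Triangulate $G'=\operatorname{Gph}K'$ so that $G$ and $G'_{\partial P}$ are subcomplexes. The cycle (4) of $K$ is a relative cycle of $G'$ which projects to the orientation class. It is therefore also the cycle of $K'$.

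3. The class $[G\times U]$ is the cross product of $[G]$ and the orientation class of $U$. This gives the first assertion. The second follows because the points considered are dense among the manifold points of $G\times U$.

4. The map $(x,v)\mapsto(x,a(x)\pm v)$ is a homeomorphism of the graphs commuting with $\pi$. □

The next two lemmas are complementary. The first finds zeros on the graphs of the $K^{[p]}$, and the second confines zeros to a prescribed small part of $G$.

**Lemma 2** *Let $K_j:P\rightrightarrows\mathbb R^{d_j}$, $j=1,\dots,r$, be thin and put $d=\sum d_j$. Let $h:P\times\mathbb R^d\to\mathbb R^n$ be continuous and without zeros on $\partial P\times\mathbb R^d$. Assume that $p\nmid\deg(h(\cdot,0),P)$. Then there are $x\in\operatorname{int}P$ and $v_j\in K_j^{[p]}(x)$ with $h(x,v_1,\dots,v_r)=0$.*

*Proof* Let $E_j$ be the union of the closed simplices which have a nonzero coefficient modulo $p$ in the cycle (4) of $K_j$. Put $E=\prod E_j$. Let $\Pi:E\to P^r$ be the projection and $A=\Pi^{-1}(\partial(P^r))$. The cross product of the reduced cycles is a class $\zeta\in H_{rn}(E,A;\mathbb Z/p)$, and $\Pi_*\zeta$ is the orientation class of $P^r$ modulo $p$.

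For $e=((x^1,v_1),\dots,(x^r,v_r))\in E$ and $t\in[0,1]$ define

$$H_t(e)=\big(h(x^1,tv),\ x^2-x^1,\ \dots,\ x^r-x^1\big).$$

At a zero of $H_t$ all $x^j$ coincide and lie in $\operatorname{int}P$. Thus $H_t$ is a homotopy of maps $(E,A)\to(\mathbb R^{rn},\mathbb R^{rn}\setminus\{0\})$.

The map $H_0$ is the composition of $\Pi$ with a map of degree $\deg(h(\cdot,0),P)$ on $P^r$. Consequently $(H_1)_*\zeta=(H_0)_*\zeta\ne0$, and so $H_1$ has a zero. □

**Lemma 3** *Let $n\ge2$, let $K$ be thin, and let $O$ be an open neighborhood of a manifold point $q$. Suppose that $h_0:\partial P\to\mathbb R^n\setminus\{0\}$ is continuous and that its degree is an integer multiple of $\operatorname{mult}(q)$. Then there is a continuous map $h:P\times\mathbb R^d\to\mathbb R^n$ which has no zero on $G\setminus O$ and satisfies $h(x,v)=h_0(x)$ whenever $x\in\partial P$.*

*Proof* After moving $q$ slightly within $O$, we may assume that it is interior to a simplex $\Delta$ of (4). Write the degree of $h_0$ as $az_\Delta$ with $a\in\mathbb Z$. Put $A=G_{\partial P}$ and $f=h_0\circ\pi$ on $A$.

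By (V), evaluation on $[G]$ is an isomorphism $H^n(G,A)\to\mathbb Z$. It sends $\delta f^*\omega$ to $\pm az_\Delta$. It sends the class of the elementary cochain $\Delta^*$, which is $1$ on $\Delta$ and $0$ on the other simplices, to $z_\Delta$. Hence

$$\delta f^*\omega=\pm a[\Delta^*].$$

Let $G'$ be the subcomplex obtained by removing the interior of $\Delta$. The class above restricts to zero in $H^n(G',A)$. By (H), $f$ extends to $G'$ without zeros. Composition with the radial retraction $G\setminus\{q\}\to G'$ extends it further to $G\setminus\{q\}$.

This extension and $h_0$ together define a continuous map without zeros on the closed set $(G\setminus O)\cup(\partial P\times\mathbb R^d)$. Tietze's theorem provides $h$. □

Combining the two lemmas yields a general calculus principle.

**Lemma 4** *Let $K_1,\dots,K_r$ and $K$ be thin on $P$. Let $\Lambda(x,v_1,\dots,v_r)$ be a continuous map, defined for $x\in P$ and all $v_j$, whose value lies in $K(x)$ whenever $v_j\in K_j(x)$ for all $j$. Then, for $x\in\operatorname{int}P$,*

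$$K^{[p]}(x)\subset\Lambda\big(x,K_1^{[p]}(x),\dots,K_r^{[p]}(x)\big).$$

*Proof* By part 3 of Lemma 1 we may assume $n\ge2$. The graph $I$ of the right-hand side is relatively closed in $G_{\operatorname{int}P}$. If the inclusion fails, some manifold point $q$ with $p\nmid\operatorname{mult}(q)$ has an open neighborhood $O$ disjoint from $I$.

Take $h$ from Lemma 3 for a boundary map of degree $\operatorname{mult}(q)$. Lemma 2, applied to $h(x,\Lambda(x,v))$, produces a zero of $h$ in $I\subset G\setminus O$. This is a contradiction. □

## 4 Subdifferentials Modulo a Prime

Let $\theta(\xi,w)$ be locally Lipschitz and semialgebraic on $\mathbb R^n$. We use the projection formula of [3]: there is a finite partition of $\mathbb R^n$ into semialgebraic $C^1$ manifolds $S$ such that, at $x\in S$, all Clarke subgradients have the same orthogonal projection onto the tangent space of $S$. It follows that

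$$\dim\bar\partial_\xi\theta(x)\le n-\dim S\qquad(x\in S).$$

Hence $\bar\partial_\xi\theta$ is thin on every polytope, cf. also [8]. Passing to a common refinement of two partitions shows that $\bar\partial_\xi\theta+\bar\partial_\xi\theta'$ is thin for any two such functions.

**Definition 5** The *subdifferential of $\theta$ modulo $p$* is $\partial^{[p]}_\xi\theta(x):=(\bar\partial_\xi\theta)^{[p]}(x)$, computed on any polytope containing $x$ in its interior.

By Lemma 1, the choice of the polytope does not matter.

The multiplicities can be computed as Brouwer degrees. Let $\theta^\varepsilon$ be the convolution of $\theta$ with a smooth probability density supported in $\varepsilon\mathbb B$. Then

$$\nabla_\xi\theta^\varepsilon(x)\in C_\varepsilon(x):=\operatorname{conv}\bar\partial_\xi\theta(x+\varepsilon\mathbb B).$$

The multifunction $\bar\partial_\xi\theta$ is upper semicontinuous with compact convex values. Therefore, for a continuous map $a$ on a compact set $Q$,

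$$a(x)\notin\bar\partial_\xi\theta(x)\ \text{ on }Q\quad\Longrightarrow\quad a(x)\notin C_\varepsilon(x)\ \text{ on }Q\text{ for all small }\varepsilon.\tag{5}$$

**Lemma 5** *Let $q=(\xi,w,v)$ be a manifold point of $G=\operatorname{Gph}\bar\partial_\xi\theta$. Let $\lambda\in\mathbb R$ and $b=v+\lambda\xi$. Assume that*

$$\Xi(\xi',w',v')=(v'+\lambda\xi',\,w')$$

*is injective near $q$ in $G$. Let $B$ be a cube centered at $\xi$ in which $\xi$ is the only solution $\xi'$ of*

$$b\in\bar\partial_\xi\theta(\xi',w)+\lambda\xi'.\tag{6}$$

*Then, for all small $\varepsilon>0$,*

$$\operatorname{mult}(q)=\big|\deg\big(\nabla_\xi\theta^\varepsilon(\cdot,w)+\lambda\,\mathrm{id}-b,\ B\big)\big|.$$

*Proof* Put $P=B\times W$, where $W$ is a cube centered at $w$. The only zero of $\Xi-(b,w)$ on $G_P$ is $q$. By invariance of domain, $\Xi$ is a local homeomorphism at $q$. Hence $\Xi-(b,w)$ maps $[G_P]$ to $\pm\operatorname{mult}(q)$ in $H_n(\mathbb R^n,\mathbb R^n\setminus\{0\})\cong\mathbb Z$.

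Now replace $v'$ by $(1-t)v'+t\nabla_\xi\theta^\varepsilon(\xi',w')$ for $t\in[0,1]$. A zero on $G_{\partial P}$ would have $w'=w$ and $\xi'\in\partial B$, which is excluded by (5). For $t=1$ we obtain the composition of $\pi$ with a map on $P$ which has the degree in the statement. □

**Theorem 1** *For every prime $p$, $\partial^{[p]}$ is a stationarity rule. Moreover, for locally Lipschitz semialgebraic functions $\theta$ and $\theta'$,*

1. $\partial^{[p]}_\xi(-\theta)=-\partial^{[p]}_\xi\theta$;
2. $\partial^{[p]}_\xi(\theta+\theta')\subset\partial^{[p]}_\xi\theta+\partial^{[p]}_\xi\theta'$;
3. $\partial^M_\xi\theta\subset\partial^{[p]}_\xi\theta$.

*Proof* Property (R1) holds by construction, while (R2) and statement 1 follow from Lemma 1. For statement 2, apply Lemma 4 with $K=\bar\partial_\xi\theta+\bar\partial_\xi\theta'$ and $\Lambda(x,v,v')=v+v'$. Since $K\supset\bar\partial_\xi(\theta+\theta')$, Lemma 1 gives $K^{[p]}=\partial^{[p]}_\xi(\theta+\theta')$.

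To prove statement 3, we use that regular subgradients are limits of proximal subgradients [16, Corollary 8.47]. Let $\bar v$ be a proximal subgradient of $\theta(\cdot,\bar w)$ at $\bar\xi$. It suffices to approximate $(\bar\xi,\bar w,\bar v)$ by manifold points of multiplicity one.

Fix $\lambda$ so large that

$$\psi=\theta(\cdot,w)+\tfrac\lambda2\|\cdot\|^2-\langle b,\cdot\rangle$$

has a strict local minimum at $\bar\xi$ when $(b,w)=(\bar v+\lambda\bar\xi,\bar w)$. For nearby $(b,w)$, it has a local minimizer $\xi$ near $\bar\xi$. The point $q=(\xi,w,b-\lambda\xi)$ then belongs to $G$.

Stratify $G$. We may choose $(b,w)$ outside the images under $\Xi$ of the strata of dimension less than $n$. By Sard's theorem we may also take it to be a regular value on the remaining strata. Then Lemma 5 applies to $q$ with a small cube $B$. Since all local minimizers solve (6), we may assume that $\xi$ is the only minimizer of $\psi$ on $B$. Subtract a constant so that $\psi(\xi)=0$. Let $\psi^\varepsilon$ be obtained from $\psi$ by replacing $\theta$ with $\theta^\varepsilon$.

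Put $3\beta=\min_{\partial B}\psi>0$, and choose a closed ball $B_1\subset\operatorname{int}B$ around $\xi$ on which $\psi<\beta$. Put $3\alpha=\min_{B\setminus\operatorname{int}B_1}\psi$, so that $0<3\alpha<\beta$. Choose an open ball $B_0\subset B_1$ around $\xi$ on which $\psi<\alpha$.

For small $\varepsilon$ we have $|\psi^\varepsilon-\psi|<\alpha$ on $B$ and, by (5), $\nabla\psi^\varepsilon\neq0$ on $B\setminus B_0$. Therefore, within $B$,

$$\{\psi^\varepsilon\le2\alpha\}\subset B_1\subset V:=\{\psi^\varepsilon<2\beta\},\qquad\overline V\subset\operatorname{int}B,$$

and $\psi^\varepsilon$ has no critical point with value at least $2\alpha$.

Amann's theorem [1] states that the gradient of a $C^1$ function has degree one on a relatively compact open sublevel set, provided a ball lies between this set and a lower closed sublevel set and no critical value lies between the two levels, endpoints included. Thus $\deg(\nabla\psi^\varepsilon,B)=1$, and Lemma 5 yields $\operatorname{mult}(q)=1$. □

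The next example shows that the prime matters.

*Example 2* For $k\ge3$ define, in polar coordinates $(r,\alpha)$ on $\mathbb R^2=\mathbb C$,

$$\varphi_k=r\cos k\alpha.$$

This function is Lipschitz and semialgebraic. Off the origin,

$$\nabla\varphi_k=e^{\mathrm i\alpha}(\cos k\alpha-\mathrm ik\sin k\alpha).$$

This closed curve $\gamma_k$ avoids $0$ and has winding number $1-k$ about it. Its convex hull is $\bar\partial\varphi_k(0)$, which contains $0$ in its interior by rotational symmetry.

If $v\in\operatorname{int}\bar\partial\varphi_k(0)\setminus\gamma_k$, the graph of $\bar\partial\varphi_k$ coincides with $\{0\}\times\mathbb R^2$ near $(0,v)$. By Lemma 5 with $\lambda=0$, the multiplicity of $(0,v)$ is the absolute value of the winding number of $\gamma_k$ about $v$. In particular,

$$0\in\partial^{[p]}\varphi_k(0)\iff p\nmid k-1.\tag{7}$$

The same holds for the piecewise linear function $\widetilde\varphi_k$ which agrees with $\varphi_k$ on the rays $\alpha=j\pi/k$ and is linear between them. On the $j$-th ray, $\nabla\varphi_k$ and all elements of $\bar\partial\widetilde\varphi_k$ have radial component $(-1)^j$. Between two rays, their angular components are nonzero and have the same sign. So $(0,0)$ is again a manifold point, and a linear homotopy shows that the degree in Lemma 5 is unchanged.

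For $k=3$ the gradient is an even map. Hence $\gamma_3$ is traversed twice and all winding numbers are even. The graph of $\partial^{[2]}\varphi_3$ is therefore contained in the closure of the graph of $\nabla\varphi_3$. Together with Theorem 1 this gives

$$\partial^{[2]}\varphi_3=\partial^M\varphi_3,\qquad \partial^M\varphi_3(0)=\gamma_3\ne\bar\partial\varphi_3(0).\tag{8}$$

## 5 Existence of Stationary Equilibria

We start with a fixed game. Call $T=(T_1,\dots,T_N)$ *admissible* if each $T_i$ has a closed graph and there is a thin multifunction $K_i\supset\bar\partial_i\theta_i$, defined on a polytope containing $X$, such that $T_i\subset K_i$ on $X$. This covers all closed-graph multifunctions $T_i\subset\bar\partial_i\theta_i$, whether semialgebraic or not. Section 6 shows that it covers $T^\Theta$ as well.

**Theorem 2** *Consider a game with locally Lipschitz semialgebraic costs on convex bodies, and let $T$ be admissible. The following statements are equivalent.*

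(a) *Every smooth extension of the game has a $T$-equilibrium.*

(b) *There is a prime $p$ such that $\partial^{[p]}_i\theta_i(x)\subset T_i(x)$ for all $i$ and all $x\in\operatorname{int}X$.*

*If* (b) *fails, an extension without a $T$-equilibrium can be chosen with at most three new players and with polynomials $g_i,c_l$ that are convex in the respective player's own variable.*

*Proof* (b) ⇒ (a). Put $U=\prod U_l$ and $Y=X\times U$. Let $a(x,u)$ be the vector formed by the partial gradients in (1). Take a convex body $Y'\subset\operatorname{int}Y$ and a polytope $P=P_X\times P_U\subset\operatorname{int}Y$ with $Y'\subset\operatorname{int}P$. Define

$$h(x,u,v)=(x,u)-\operatorname{Proj}_{Y'}\big((x,u)-a(x,u)-(v,0)\big).$$

This map has no zeros over $\partial P$, and $\deg(h(\cdot,\cdot,0),P)=1$. By Lemmas 1 and 2, it has a zero with $v_i\in\partial_i^{[p]}\theta_i(x)\subset T_i(x)$ for all $i$.

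Let $Y'$ increase to $Y$. The graphs of the $T_i$ are compact, so these zeros have a cluster point with $v_i\in T_i(x)$. It satisfies the same equation with $\operatorname{Proj}_Y$ in place of $\operatorname{Proj}_{Y'}$, which gives (1).

(a) ⇒ (b). Assume that (b) fails. If $N=1$, we first add a player with zero cost on $[-1,1]$ and $T_2=\{0\}$. By Lemma 1, (b) still fails. We may thus assume $n\ge2$ and $n_i<n$ for all $i$. We proceed in three steps.

*Step 1: omitted points.* Call a manifold point of $\operatorname{Gph}K_i$ *omitted* if it lies over $\operatorname{int}X$ and does not belong to $\operatorname{Gph}T_i$. We have $K_i^{[p]}=\partial^{[p]}_i\theta_i$, and $\operatorname{Gph}T_i$ is closed. So for every prime $p$ some omitted point has multiplicity not divisible by $p$.

The greatest common divisor of the multiplicities of all omitted points is therefore one. Hence there are omitted points $q_j\in\operatorname{Gph}K_{i_j}$ and integers $a_j$ with

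$$\sum_{j=1}^r a_j\operatorname{mult}(q_j)=1.\tag{9}$$

All points of the graph near $q_j$ are omitted and have the same multiplicity. They form an $n$-dimensional set, whereas the fibers of $\pi$ have dimension at most $n_{i_j}<n$. We may therefore assume that the points $\pi(q_j)$ are distinct.

Choose disjoint cubes $P_j$ centered at these points and a polytope $P_0\subset\operatorname{int}X$ containing the cubes in its interior. Fix $x^0\in\operatorname{int}P_0$.

*Step 2: a map without zeros.* The set $W=P_0\setminus\bigcup_{j\ge1}\operatorname{int}P_j$ is a compact connected oriented manifold with boundary. Define $h_0(x)=x-x^0$ on $X\setminus\operatorname{int}P_0$. On $\partial P_j$, let $h_0$ be any continuous map into $\mathbb R^n\setminus\{0\}$ of degree $a_j\operatorname{mult}(q_j)$.

Up to sign, the obstruction in $H^n(W,\partial W)\cong\mathbb Z$ is $1-\sum a_j\operatorname{mult}(q_j)$. It vanishes by (9). By (H), $h_0$ extends to $W$ without zeros.

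Apply Lemma 3 to $K_{i_j}$ on $P_j$, with a neighborhood of $q_j$ disjoint from $\operatorname{Gph}T_{i_j}$. Denote the resulting map by $h_j$. For $(x,v)\in X\times\mathbb R^n$ put

$$h(x,v)=\begin{cases}h_j(x,v_{i_j})&\text{if }x\in P_j,\ j=1,\dots,r,\\ h_0(x)&\text{otherwise.}\end{cases}$$

This map is continuous and equals $x-x^0$ for $x\in\partial X$. It has no zero on the compact set

$$\mathcal F=\{(x,v)\mid x\in X,\ v_i\in T_i(x)\text{ for all }i\}.$$

*Step 3: the extension.* Let $L$ be a bound for $\|v\|$ on $\mathcal F$. Choose $\rho>0$ with $x^0+\rho\mathbb B\subset X$, and $R>L$ with $\rho(R-L)>L\operatorname{diam}X$. Put $U=R\mathbb B\subset\mathbb R^n$.

Add two players with strategies $u,u'\in U$ and costs

$$\tfrac12\|u-u'+h(x,u')\|^2,\qquad \tfrac12\|u'-u\|^2.$$

Let $g_i=-\langle u^{(i)},x_i\rangle$, where $u^{(i)}\in\mathbb R^{n_i}$ is the $i$-th block of $u$. Then (1) amounts to $u'=u$ and

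$$u-v\in N_X(x),\qquad -h(x,u)\in N_U(u)\qquad\text{for some }v\text{ with }(x,v)\in\mathcal F.\tag{10}$$

Suppose that (10) holds. If $x\in\operatorname{int}X$, then $u=v\in\operatorname{int}U$. This gives $h(x,v)=0$, which is impossible.

If $x\in\partial X$, then $x^0-x$ is a nonzero element of $N_U(u)$. Hence $\|u\|=R$ and $\langle u,x-x^0\rangle<0$. On the other hand, $u-v\in N_X(x)$ implies

$$\langle u,x-x^0\rangle\ge\rho\|u-v\|-L\operatorname{diam}X>0.$$

So (10) has no solution. Equivalently, the continuous function

$$\|x-\operatorname{Proj}_X(x+u-v)\|+\|u-\operatorname{Proj}_U(u-h(x,u))\|$$

is positive on the compact set $\mathcal F\times U$. It remains positive when $h$ is replaced by a sufficiently close polynomial approximation on $X\times U$. This yields the required extension. □

We can now identify all rules which guarantee existence.

**Theorem 3** *A stationarity rule $\partial^*$ in the sense of Definition 2 guarantees existence if and only if there is a prime $p$ such that*

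$$\partial^{[p]}_\xi\theta\subset\partial^*_\xi\theta\qquad\text{for all locally Lipschitz semialgebraic }\theta.$$

*The rules $\partial^{[2]},\partial^{[3]},\partial^{[5]},\dots$ are pairwise incomparable and strictly smaller than $\bar\partial$. They are exactly the minimal rules which guarantee existence.*

*Proof* Sufficiency follows from Theorem 2.

For necessity, suppose that $\partial^*$ contains no $\partial^{[p]}$. As in Step 1 above, we find functions $\theta^1,\dots,\theta^r$ and manifold points

$$q_j\in\operatorname{Gph}\bar\partial_\xi\theta^j\setminus\operatorname{Gph}\partial^*_\xi\theta^j$$

whose multiplicities have greatest common divisor one.

Form a game with separate variables $(\xi^j,w^j)$ for each $j$. One player controls $\xi^j$ and has cost $\theta^j(\xi^j,w^j)$. If $w^j$ is present, another player controls it and has zero cost. As strategy sets take cubes centered at the respective components of $\pi(q_j)$.

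Let $T$ be obtained by applying $\partial^*$ to these costs. By (R2) and part 3 of Lemma 1, the points $q_j$ give omitted points with the same multiplicities. So condition (b) of Theorem 2 fails, and some polynomial extension has no $T$-equilibrium. This extension is itself a game. By (R1) and (R2), each of its $\partial^*$-stationary equilibria would satisfy (1). Hence $\partial^*$ does not guarantee existence.

Finally, by (7), the vector $0$ does not belong to $\partial^{[p]}\varphi_{p+1}(0)$. It belongs to $\partial^{[p']}\varphi_{p+1}(0)\subset\bar\partial\varphi_{p+1}(0)$ for every prime $p'\ne p$. The remaining assertions follow. □

In particular, there is no smallest rule which guarantees existence. Every game has a $\partial^{[2]}$-stationary equilibrium and a $\partial^{[3]}$-stationary one, but the rule $\partial^{[2]}\cap\partial^{[3]}$ does not guarantee existence.

Note also that limits of stationary points of smoothed problems need not be $\partial^{[p]}$-stationary. By Lemma 5, the mollifications of $\varphi_{p+1}$ have critical points converging to the origin, although $0\notin\partial^{[p]}\varphi_{p+1}(0)$.

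## 6 M- and C-stationary Equilibria

By Theorems 1 and 2, $\partial^M$-stationary equilibria exist in all smooth extensions of a game if and only if, for some prime $p$,

$$\partial^M_i\theta_i=\partial^{[p]}_i\theta_i\quad\text{on }\operatorname{int}X\text{ for all }i.$$

For piecewise smooth costs this condition has a simple form.

**Theorem 4** *Consider a game with piecewise smooth semialgebraic costs, and let $T_i=\partial_i^M\theta_i$. Every smooth extension has a $T$-equilibrium if and only if*

$$\widehat\partial_i\theta_i(x)=\bar\partial_i\theta_i(x)\qquad\text{for all }i\text{ and all }x\in\operatorname{int}X.\tag{11}$$

*Proof* If (11) holds, condition (b) of Theorem 2 is satisfied for every prime. Conversely, assume (b). Fix $i$ and write $\theta=\theta_i$.

Call $x$ a *concave kink* if $\theta=\min\{\theta^a,\theta^b\}$ near $x$, where $\theta^a,\theta^b$ are $C^1$ functions with

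$$\theta^a(x)=\theta^b(x),\qquad \nabla_{x_i}\theta^a(x)\ne\nabla_{x_i}\theta^b(x).$$

At such a point $\partial^M_i\theta(x)$ consists of these two gradients only. The set $-\widehat\partial_i(-\theta)(x)$ is the whole segment between them. By Theorem 1, this segment lies in $\partial_i^{[p]}\theta(x)$ for every $p$. So (b) excludes concave kinks from $\operatorname{int}X$.

Fix $\bar x\in\operatorname{int}X$ and an open ball $O\subset\operatorname{int}X$ around $\bar x$ on which $\theta$ is a selection of finitely many semialgebraic $C^1$ functions $\theta^a$. Stratify $O$ so that $\theta$ agrees with one of them on each stratum. By semialgebraicity there is a number $c$ with the following property: a segment which meets the $(n-1)$-dimensional strata in finitely many points meets them in at most $c$ points.

Given $\varepsilon>0$, choose a smaller open ball $O'$ around $\bar x$ on which every $\nabla\theta^a$ has oscillation at most $\varepsilon$. Let $d$ be a direction in the $x_i$-space with $\bar x+d\in O'$. For almost every $x$ near $\bar x$, the segment $[x,x+d]$ starts in an open stratum, avoids the strata of dimension at most $n-2$, and meets those of dimension $n-1$ in at most $c$ points.

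We claim that the derivative of $t\mapsto\theta(x+td)$ does not jump down at any of these points. Otherwise the functions $\theta^a$ and $\theta^b$ used before and after the point satisfy

$$\langle\nabla\theta^a-\nabla\theta^b,d\rangle>0$$

there. The $(n-1)$-dimensional stratum then coincides locally with $\{\theta^a=\theta^b\}$, and $\theta=\min\{\theta^a,\theta^b\}$ on both of its sides. This would be a concave kink.

Between consecutive points the derivative varies by at most $\varepsilon\|d\|$. Therefore

$$\theta(x+d)-\theta(x)\ge\langle\nabla\theta(x),d\rangle-(c+1)\varepsilon\|d\|.$$

Letting $x\to\bar x$ and taking convex combinations, we obtain

$$\theta(\bar x+d)-\theta(\bar x)\ge\langle v,d\rangle-(c+1)\varepsilon\|d\|\qquad\text{for all }v\in\bar\partial_i\theta(\bar x).$$

Since $c$ does not depend on $\varepsilon$, each such $v$ is a regular subgradient. □

**Corollary 1** *Under* (A)*, the game with costs $f_i(x,s(x))$ has a $\partial^M$-stationary equilibrium in every smooth extension, for every choice of semialgebraic $C^1$ objectives $f_i$, if and only if $s$ is $C^1$ on $\operatorname{int}X$.*

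*Proof* Sufficiency follows from Theorem 4. For necessity take $f_i=y_j$ and $f_i=-y_j$. By (11), both $\widehat\partial_is_j(x)$ and $\widehat\partial_i(-s_j)(x)$ are nonempty for $x\in\operatorname{int}X$, and hence they are singletons. Thus every $\bar\partial_is_j$ is single-valued on $\operatorname{int}X$. The Clarke subdifferential of $s_j$ is then single-valued there, so $s_j$ is $C^1$. □

*Example 2 (continued)* Piecewise smoothness cannot be dropped from Theorem 4. Consider one player with cost $\varphi_3$ on the unit disc. Condition (11) fails at the origin. Nevertheless, by (8) and Theorem 2, every smooth extension has a $\partial^M$-stationary equilibrium.

Finally, we turn to the multiplier conditions (3). No linear independence constraint qualification is needed.

**Theorem 5** *Let $\Theta$ be closed with $\Theta_M\subset\Theta\subset\Theta_C$.*

1. *Under* (A)*, one has $\partial_i^{[p]}\theta_i\subset T_i^{\Theta_C}$ for all $i$ and $p$. For each $p$ the inclusion can be strict, even with affine $f_i$ and $F$.*
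2. *Under* (A)*, every smooth extension of* (2) *has a $T^\Theta$-equilibrium if and only if there is a prime $p$ such that $\partial^{[p]}_i\theta_i\subset T_i^\Theta$ on $\operatorname{int}X$ for all $i$.*
3. *If $\Theta\ne\Theta_C$, some EPCC satisfying* (A)*, with polynomial objectives and one linear complementarity constraint, has no $\Theta$-stationary equilibrium.*

*Proof* Fix $i$ and a polytope $P$ with $X\subset\operatorname{int}P$. For $t\in[0,1]^m$ put $D=\operatorname{diag}(t)$. With $\mu$ given by the first equation in (3), the relations $t_j\mu_j=(1-t_j)\nu_j$ read

$$\big(D(\nabla_yF)^\top+I-D\big)\nu=-D\nabla_yf_i.$$

The determinant of this system is a convex combination of $1$ and the principal minors of $\nabla_yF$. Hence there is a unique solution $\nu(x,t)$, and it is continuous in $(x,t)$.

Every multiplier with $\nu_j\mu_j\ge0$ for all $j$ has this form. These multipliers are therefore bounded by some $R$ on a neighborhood of $P$, and $T_i^\Theta$ has a closed graph.

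Let $K_i(x)$ consist of the vectors $\nabla_{x_i}f_i+(\nabla_{x_i}F)^\top\nu$ with $\|\nu\|\le R$ and (3). On $P$, this multifunction has nonempty convex values and a compact semialgebraic graph. It contains $T_i^{\Theta_C}$.

To bound the dimension of the graph, partition $\mathbb R^n$ into semialgebraic $C^1$ manifolds $S$ on which $s$ is $C^1$ and the signs of all $y_j$ and $F_j$ are constant. Let $d$ be tangent to $S$, and let $\dot y$ be the derivative of $s|_S$ along $d$. By (3),

$$\mu^\top\dot y=0,\qquad\nu^\top(\nabla_xF\,d+\nabla_yF\,\dot y)=0.$$

Consequently,

$$\langle\nabla_xf_i+(\nabla_xF)^\top\nu,d\rangle=\langle\nabla_xf_i,d\rangle+\langle\nabla_yf_i,\dot y\rangle.$$

The right-hand side is the derivative of $\theta_i|_S$ along $d$ and does not depend on $\nu$. So $\dim K_i(x)\le n-\dim S$, and $K_i$ is thin. On the open strata $K_i=\{\nabla_{x_i}\theta_i\}$, whence $K_i\supset\bar\partial_i\theta_i$. Thus $T^\Theta$ is admissible, and statement 2 follows from Theorem 2.

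Next, put $O_j=\{x\mid s_j(x)>0\}$ and

$$H_j(x)=\begin{cases}\{1\}&\text{if }x\in O_j,\\ [0,1]&\text{if }x\in\partial O_j,\\ \{0\}&\text{otherwise.}\end{cases}$$

Since $\dim\partial O_j<n$, each $H_j$ is thin. Note that $F_j=0$ on $\overline{O_j}$ and $y_j=0$ outside $O_j$. Hence, if $t_j\in H_j(x)$ for all $j$, then

$$\Lambda(x,t):=\nabla_{x_i}f_i+(\nabla_{x_i}F)^\top\nu(x,t)\in T_i^{\Theta_C}(x).$$

Extend $\Lambda$ to all $t\in\mathbb R^m$ by projecting $t$ onto $[0,1]^m$. Lemmas 1 and 4 give

$$\partial_i^{[p]}\theta_i=K_i^{[p]}\subset T_i^{\Theta_C}.$$

For strictness, write $\widetilde\varphi_{p+1}$ as an affine function of $x$ and of variables $y_j=\max\{\ell_j(x,y_1,\dots,y_{j-1}),0\}$ with affine $\ell_j$. Every continuous piecewise linear function has such a representation, being a maximum of minima of affine functions. With $F_j=y_j-\ell_j$, the matrix $\nabla_yF$ is unit triangular, so (A) holds. By Example 2, the vector $0$ lies in $\partial^{[p']}\widetilde\varphi_{p+1}(0)\subset T^{\Theta_C}(0)$ for $p'\ne p$, but not in $\partial^{[p]}\widetilde\varphi_{p+1}(0)$. This proves statement 1.

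For statement 3, choose $(\bar\nu,\bar\mu)\in\Theta_C\setminus\Theta$. Both components are positive. Take one leader with

$$X=[-1,1],\qquad F=y-x,\qquad f=-(\bar\nu+\bar\mu)y.$$

His cost $\theta$ has a concave kink at $0$. As in the proof of Theorem 4,

$$\partial^{[p]}\theta(0)=[-\bar\nu-\bar\mu,\,0]\qquad\text{for every }p.$$

The vector $-\bar\nu$ from this interval corresponds in (3) only to the multiplier $(\bar\nu,\bar\mu)$. Hence $-\bar\nu\notin T^\Theta(0)$.

Theorem 2 provides a polynomial extension without a $T^\Theta$-equilibrium. Regard the new players as additional leaders. Since $F$ does not depend on their variables, every $\Theta$-stationary equilibrium of the resulting EPCC would satisfy (1). So none exists. □

## 7 Conclusion

For games with locally Lipschitz semialgebraic costs, the existence theorem for Clarke stationary equilibria can be sharpened in one optimal way for each prime. Within the class of stationarity rules there are no other optimal ways. M-stationary equilibria, in the sense of the limiting subdifferential, exist in all smooth extensions of a game exactly when this subdifferential agrees with one of the $\partial^{[p]}$ in the interior of the strategy set. For piecewise smooth costs, this forces it to agree there with the Clarke subdifferential.

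The classification concerns conditions imposed on each player separately. Conditions which couple the multipliers of different players, as well as multivalued responses of the follower, are not covered.
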